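# Asynchronous Bisimulation Metric Computation on Borel State Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Asynchronous schedules

Let $\mathcal M=\{S,A,P,R,\gamma\}$ be an MDP. Throughout, $S$ is a standard Borel space, $A$ is finite and $0<\gamma<1$. The rewards $R_{sa}\in[0,1]$ and the transition measures $P_{sa}$ are Borel in $s$, and no continuity is assumed. Put $H=1/(1-\gamma)$ and

$$F(d)(s,t)=\max_{a\in A}\big(|R_{sa}-R_{ta}|+\gamma\,\mathcal T(d,P_{sa},P_{ta})\big),\qquad \mathcal T(d,P,Q)=\inf_{\pi\in\Lambda(P,Q)}\int d\,\mathrm d\pi,$$

where $\Lambda(P,Q)$ is the set of couplings of $P$ and $Q$.

We let $F$ act on lower semianalytic functions $d:S\times S\to[0,H]$. These are universally measurable, and the class is preserved by $F$, by limits and by patching along Borel sets [Bertsekas and Shreve, 1978, Lemma 7.30, Propositions 7.47–7.48]. The functional $F$ is monotone and is a $\gamma$-contraction in the supremum norm. Its unique fixed point $d^*=\sup_nF^n(0)$ is the bisimulation metric [Ferns et al., 2004, 2011].

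A *schedule* is a sequence of Borel sets $K_n\subseteq S\times S$, where $K_n$ consists of the pairs updated at step $n$. It is *fair* if every pair lies in infinitely many $K_n$. Building on Comanici et al. [2012], Ruan et al. [2014] proved that fair schedules converge when $S$ is finite (their Theorem 9). Their main result (Theorem 25) deduces the convergence of an algorithm that selects two blocks of a partition, splits them and updates the distances among the pieces.

Castro [2020] proved convergence of random updates for finite deterministic MDPs. For finite rational MDPs, $d^*$ can now be computed exactly in polynomial time [Suilen and Pérez, 2026]. On infinite spaces, the approximation scheme of Ferns et al. [2011] assumes compactness and continuity, and the asynchronous theorem of Bertsekas [1982] uses a fixed finite division of the space. These results do not cover asynchronous updates on a partition that never stops being refined. We obtain the following results, which to our knowledge are new.

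- **General schedules.** Fairness is not sufficient on a continuum. Theorem 6 gives a necessary and sufficient condition for a schedule to converge pointwise on every MDP.
- **Partitions.** The partition theorem nevertheless extends to every MDP above, using only finite partitions (theorem 11). The partitions must resolve the rewards and transitions in the limit, which can always be arranged.
- **Random selection.** For uniformly selected blocks and resolving partitions, which may be chosen adaptively, an explicit series decides whether convergence is guaranteed (theorem 16). One can afford $2\sqrt n$ blocks at step $n$, and no larger constant works for all MDPs. Convergence persists in a range where fairness fails almost surely.
- **Rate.** With $c\sqrt n+O(1)$ blocks, $c<2$, and polynomially fine resolution, theorem 18 determines the exact worst-case exponent of the error under random selection.

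These results do not improve running times for finite MDPs.

**Definition 1.** Given a schedule, let $h_0=0$, and let $h_n$ equal $F(h_{n-1})$ on $K_n$ and $h_{n-1}$ elsewhere. Write $K_{m,n}=K_{m+1}\cup\dots\cup K_n$.

As in the finite case, induction gives $h_n\le h_{n+1}\le F(h_n)\le d^*$.

For a finite Borel partition $\Pi$, let $\Pi(s)$ be the block containing $s$. A *table on $\Pi$* is a function $S\times S\to[0,H]$ that is constant on each product of two blocks. Set

$$\rho_\Pi(s,s')=\max_{a\in A}\Big(|R_{sa}-R_{s'a}|+\sum_{C\in\Pi}|P_{sa}(C)-P_{s'a}(C)|\Big).$$

Refining $\Pi$ can only increase $\rho_\Pi$.

**Lemma 2 (Stability).**

(a) If $|d-d'|\le e$ on $B\times B$, and $P_{sa}(B),P_{ta}(B)\ge1-\varepsilon$ for all $a$, then
$$|F(d)(s,t)-F(d')(s,t)|\le\gamma e+2\varepsilon H.$$

(b) If $d$ is a table on $\Pi$, then $\mathcal T(d,P,Q)$ is the value of the finite transportation problem between the block masses of $P$ and $Q$. Moreover,
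$$|F(d)(s,t)-F(d)(s',t')|\le H\big(\rho_\Pi(s,s')+\rho_\Pi(t,t')\big).$$

*Proof.* For (a), every coupling of $P_{sa}$ and $P_{ta}$ gives $B\times B$ mass at least $1-2\varepsilon$.

For (b), a coupling projects to a plan on blocks. Conversely, a plan $x$ on blocks lifts to the coupling $\sum_{x(C,C')>0}x(C,C')\,P(\cdot\mid C)\otimes Q(\cdot\mid C')$, as in Lemma 19 of Ruan et al. [2014]. Both operations preserve cost. A change of $\delta$ in the $\ell_1$ norm of one marginal can be met by rerouting at most $\delta$ mass, which changes the cost by at most $H\delta$. ∎

The next construction follows the level-set approximations of Desharnais et al. [2003].

**Lemma 3 (Finite partitions).** Starting from any finite Borel partition $\Gamma_0$, there are successively finer finite Borel partitions $\Gamma_j$ such that $\rho_{\Gamma_j}\le2^{-j}$ within each block of $\Gamma_{j+1}$. The supremum $e_j$ of $d^*$ within blocks of $\Gamma_j$ tends to $0$.

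*Proof.* Divide $[0,1]$ into finitely many sufficiently short intervals. Split each block of $\Gamma_j$ according to which intervals contain the numbers $R_{sa}$ and $P_{sa}(C)$, for $a\in A$ and $C\in\Gamma_j$. This gives $\Gamma_{j+1}$.

If $s,t$ share a block of $\Gamma_{j+1}$, couple $P_{sa}$ and $P_{ta}$ so that each $C\times C$, $C\in\Gamma_j$, receives mass $\min(P_{sa}(C),P_{ta}(C))$. Since $d^*=F(d^*)$, we get $e_{j+1}\le\gamma e_j+2^{-j}H$. ∎

Call a Borel set $G$ *absorbing* if $P_{sa}(G)=1$ for all $s\in G$ and $a\in A$. Let $\bar P_s=|A|^{-1}\sum_aP_{sa}$. The *occupation measure* of a probability measure $\nu$ is $\mu=\sum_{i\ge0}2^{-i-1}\nu\bar P^i$. It satisfies $\nu\le2\mu$ and $\mu\bar P\le2\mu$.

**Lemma 4 (Absorbing sets).** Let $\mu$ be the occupation measure of $\nu$. Every Borel set $G_0$ with $\mu(G_0)=1$ contains an absorbing set $G$ with $\nu(G)=1$.

*Proof.* Put $G_{i+1}=\{s\in G_i:\bar P_s(G_i)=1\}$. Since $\mu\bar P\le2\mu$, each $G_i$ has full $\mu$-measure. Take $G=\bigcap_iG_i$. ∎

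**Definition 5.** A schedule is *tight* if, for all mutually singular probability measures $P,Q$ on $S$, all $m\ge0$ and all $\varepsilon>0$, there are $n>m$ and Borel sets $B,B'$ with

$$P(B)>1-\varepsilon,\qquad Q(B')>1-\varepsilon,\qquad B\times B'\subseteq K_{m,n}.$$

**Theorem 6.** A schedule on $S$ satisfies $\sup_nh_n=d^*$ for every MDP on $S$ if and only if it is tight. If it is not tight, then convergence fails, for each discount, on an MDP with one action.

*Proof.* ($\Leftarrow$) Fix an MDP, states $s,t$ and $0<\varepsilon<1$. Let $\mu$ be the occupation measure of $(\delta_s+\delta_t)/2$. By lemma 3, choose a finite partition $\Pi$ with $d^*\le\varepsilon$ within blocks. Call a pair *separated* if its states lie in different blocks of $\Pi$.

Apply tightness to $\mu(\cdot\mid C)$ and $\mu(\cdot\mid C')$ for all ordered pairs of distinct blocks of positive measure. Intersect the resulting sets within each block, and discard the null blocks. For all $m,i\ge0$, this gives a Borel set $B_{m,i}$ of measure at least $1-2^{-m-i}$ whose separated pairs all lie in a single $K_{m,n}$.

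The sets $G_j=\bigcap_{m\ge0,\,i\ge j}B_{m,i}$ increase to a set of full measure. By lemma 4, their union contains an absorbing set $G$ with $s,t\in G$. Replace $G_j$ by $G_j\cap G$.

Let $e_0=H$ and $e_{k+1}=\gamma e_k+2\varepsilon H$. We prove the following by induction on $k$: there are Borel sets $B_j$ increasing to $G$ such that, for each $j$, some $n$ satisfies $d^*-h_n\le e_k$ on $B_j\times B_j$.

Base case: take $B_j=G$.

Inductive case: define

$$B_j'=\{x\in G_j:P_{xa}(B_j)\ge1-\varepsilon\text{ for all }a\}.$$

These sets increase to $G$, because $G$ is absorbing. Fix $j$, and choose $m$ with $d^*-h_m\le e_k$ on $B_j\times B_j$. By monotonicity, this bound persists. Lemma 2(a) then shows that every update after step $m$ leaves a pair of $B'_j$ with error at most $e_{k+1}$. All separated pairs of $B'_j$ receive such an update within finitely many steps. Its other pairs have error at most $\varepsilon\le e_{k+1}$. This completes the induction.

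Hence $d^*(s,t)-\sup_nh_n(s,t)\le\lim_ke_k=2\varepsilon H^2$, and $\varepsilon$ was arbitrary.

($\Rightarrow$) Suppose tightness fails for $P,Q,m,\varepsilon$. Choose a Borel set $L$ with $P(L)=1$ and $Q(L)=0$. Give the states of $L$ reward $1$ and transition measure $P$. Give the other states reward $0$ and transition measure $Q$. Then $d^*=H$ on $L\times L^c$, whereas $h_m\le F^m(0)\le(1-\gamma^m)H$ everywhere.

Fix $n>m$, and let $E$ be the complement of $K_{m,n}$. The duality theorem of Kellerer [1984], applied to the bounded Borel function $1_E$, states that

$$\sup_{\pi\in\Lambda(P,Q)}\pi(E)=\inf\Big\{\int f\,\mathrm dP+\int g\,\mathrm dQ:\ f(x)+g(y)\ge1_E(x,y)\text{ for all }x,y\Big\},$$

where $f,g$ are integrable Borel functions. By moving a constant between them, we may assume $f,g\ge0$. The rectangle $\{f<1/2\}\times\{g<1/2\}$ lies in $K_{m,n}$, so one of its sides has measure at most $1-\varepsilon$. The infimum is therefore at least $\varepsilon/2$.

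Since $h_n=h_m$ on $E$, it follows that $\mathcal T(h_n,P,Q)\le H-\gamma^mH\varepsilon/2$. By monotonicity, this also holds for $n\le m$. Thus

$$\sup_nh_n\le H-\gamma^{m+1}H\varepsilon/2<d^*\qquad\text{on }L\times L^c.\qquad∎$$

**Remark 7.** On a countable space, tightness says that every pair of distinct states is updated infinitely often. On $S=[0,1)$, consider instead

$$K_n=\{(s,t):t-s\notin(1/2,\ 1/2+1/n)\}.$$

Every pair is updated at all but finitely many steps. Let $P,Q$ be uniform on the left and right halves of $S$. If $P(B),Q(B')>3/4$, then $B+1/2+x$ meets $B'$ for every small $x>0$. So this fair schedule is not tight, and Theorem 9 of Ruan et al. [2014] does not extend to uncountable Borel spaces.

## 2 Finite partitions and metrics

This section shows that the failure in remark 7 cannot occur when whole blocks are updated. On a continuum, splitting by exact equality of rewards may create uncountably many blocks in one step. We therefore allow any finite refinement and evaluate $F$ at arbitrary representatives.

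**Definition 8.** The *partition algorithm* starts with a finite Borel partition $\Pi_0$ and any table $d_0$ on it. Step $n\ge1$ is as follows.

1. Select blocks $C^*,C^{**}\in\Pi_{n-1}$, and put $K_n=(C^*\cup C^{**})\times(C^*\cup C^{**})$.
2. Choose a finite Borel partition $\Pi_n$ that refines or equals $\Pi_{n-1}$.
3. For all $C,C'\in\Pi_n$ with $C\times C'\subseteq K_n$, choose $x\in C$ and $y\in C'$, and give $d_n$ the value $F(d_{n-1})(x,y)$ on $C\times C'$. Outside $K_n$, put $d_n=d_{n-1}$.

By lemma 2(b), each step solves finitely many finite transportation problems.

**Definition 9.** The partitions $\Pi_n$ *resolve* $\mathcal M$ if, for every $m$ and every $s\in S$,

$$\lim_{n\to\infty}\ \sup_{s'\in\Pi_n(s)}\rho_{\Pi_m}(s,s')=0.$$

The partitions of lemma 3 resolve $\mathcal M$. They still do so if we pass from $\Gamma_j$ to $\Gamma_{j+1}$ one split at a time, with arbitrary finite pauses. Thus every MDP has resolving partitions that grow as slowly as we wish, and long enough pauses permit a fair schedule.

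The tables $d_n$ need not be monotone in $n$. Following the idea of Bertsekas [1982], we enclose them between two monotone sequences. Let $\ell_0=0$ and $u_0=H$. On each product $C\times C'$ updated at step $n$, put

$$\ell_n=\inf_{C\times C'}F(\ell_{n-1}),\qquad u_n=\sup_{C\times C'}F(u_{n-1}),$$

and leave both tables unchanged elsewhere. Write $g_n=u_n-\ell_n$.

**Lemma 10 (Envelopes).** The sequence $\ell_n$ is nondecreasing, $u_n$ is nonincreasing, and both $d_n$ and $d^*$ lie between $\ell_n$ and $u_n$.

*Proof.* We have $\ell_0\le F(\ell_0)$. Suppose $\ell_{n-1}\le F(\ell_{n-1})$. As $\ell_{n-1}$ is constant on each updated product,

$$\ell_{n-1}\le\ell_n\le F(\ell_{n-1})\le F(\ell_n).$$

The argument for $u_n$ reverses the inequalities. The last assertion follows by induction from the monotonicity of $F$ and $F(d^*)=d^*$. ∎

**Theorem 11.** Suppose the partitions resolve $\mathcal M$. Let $G$ be an absorbing set such that every pair in $G\times G$ is updated infinitely often. Then $\ell_n$, $d_n$ and $u_n$ converge to $d^*$ at every point of $G\times G$. In particular, under a fair schedule they converge everywhere.

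*Proof.* Let $g=\lim_ng_n$ and $M=\sup_{G\times G}g$. Fix $s,t\in G$ and $\varepsilon>0$.

Give $S$ a Polish topology that generates its Borel sets. There are countably many blocks in all. By Lusin's theorem, there is a compact $B\subseteq G$ on which all their indicator functions are continuous, with $P_{sa}(B),P_{ta}(B)\ge1-\varepsilon$ for every $a$.

The sets $\{g_n<M+\varepsilon\}$ form an increasing, relatively open cover of $B\times B$. Hence $g_m<M+\varepsilon$ on $B\times B$ for some $m$. By lemma 2(a),

$$F(u_m)(s,t)-F(\ell_m)(s,t)\le\gamma(M+\varepsilon)+2\varepsilon H.$$

Whenever $(s,t)$ is updated at a step $n>m$, lemma 10 gives

$$g_n(s,t)\le\sup_{\Pi_n(s)\times\Pi_n(t)}F(u_m)-\inf_{\Pi_n(s)\times\Pi_n(t)}F(\ell_m).\tag{1}$$

By lemma 2(b) and definition 9, the right side tends to $F(u_m)(s,t)-F(\ell_m)(s,t)$. There are infinitely many such steps, so $g(s,t)\le\gamma(M+\varepsilon)+2\varepsilon H$. Letting $\varepsilon\to0$ and taking the supremum over $s,t$ gives $M\le\gamma M$. Therefore $M=0$. ∎

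This contains Theorem 25 of Ruan et al. [2014], after rescaling the rewards. On a finite space their partitions stabilize. Under fairness, every final block is later selected without being split, so $\rho_\Pi$ vanishes within the blocks of the final partition $\Pi$. Hence their partitions resolve the MDP.

## 3 Random asynchronous partitions

We now determine how fast the partition may grow when the two blocks are selected at random. Splitting makes each pair of states less likely to be updated. Convergence fails when the neglected pairs can carry a fixed part of a coupling forever.

**Definition 12.** Under *random selection*, step $n$ draws an unordered pair of distinct blocks of $\Pi_{n-1}$ uniformly, given the past. The refinement $\Pi_n$ may be any function of the MDP and the first $n$ draws. We assume $|\Pi_0|\ge6$ and write

$$N_n=|\Pi_{n-1}|,\qquad p_n=\binom{N_n}{2}^{-1}\le\frac1{15},\qquad q_n=\prod_{i=1}^n(1-p_i).$$

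The criterion will be

$$\sum_{n=1}^\infty\frac1{N_n^3\,q_n}=\infty,\qquad\text{equivalently}\qquad\sum_{n=1}^\infty\frac{p_n}{N_nq_n}=\infty.\tag{2}$$

Series of this kind govern random covering of the circle [Shepp, 1972] and percolation on trees [Lyons, 1992]. The second-moment calculation in lemma 15 is standard in that literature, and projections of related random sets were studied by Falconer and Grimmett [1992]. Here we must decide whether the uncovered set carries transport, and the tree of blocks may depend on the draws.

For a probability measure $\mu$, define

$$V_n(t)=\sum_{i=1}^n\frac{p_i\,\mu(\Pi_{i-1}(t))}{q_i},\qquad Y_{m,n}(s)=\{t:(s,t)\notin K_{m,n}\}.$$

**Lemma 13 (Neglected pairs).** For every $\mu$, $s$ and $m$, almost surely there is a finite $Z$ such that $V_n<Z$ on $Y_{m,n}(s)$ for all $n\ge m$.

*Proof.* Write $Y_n=Y_{m,n}(s)$, so that $Y_m=S$. For a large constant $Z$, put

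$$X_n=\int_{Y_n}\frac{8}{q_n(Z-V_n(t))}\,\mathrm d\mu(t),\qquad\psi(x)=1-(1-x)_+^2.$$

There are finitely many histories up to step $m$, so $X_m\to0$ uniformly as $Z\to\infty$. Stop the process at the first time $\tau$ with $X_\tau\ge1$. We show that $V_n<Z$ on $Y_n$ up to this time, and that $\psi(X_{n\wedge\tau})$ is a supermartingale.

Condition on the first $n-1$ draws. Suppose that $X_{n-1}<1$ and that $V_{n-1}<Z$ on $Y_{n-1}$. Abbreviate $p=p_n$ and $N=N_n$. The set $Y_{n-1}$ is a union of blocks $C\in\Pi_{n-1}$, and the sums below run over these blocks.

Let $z_C>0$ be the constant value of $Z-V_{n-1}$ on $C$. The contribution of $C$ to $X_{n-1}$ is

$$a_C=\frac{8\mu(C)}{q_{n-1}z_C}<1.$$

On $C$ we have $V_n-V_{n-1}=p\,a_Cz_C/(8(1-p))<z_C$, so $V_n<Z$ there. If $C$ remains in $Y_n$, its new contribution is

$$b_C=\frac{a_C}{1-p-p\,a_C/8}.$$

Put $\Delta=\sum_C(b_C-a_C)$ and $\sigma=p\sum_Cb_C^2$. Since $b_C-a_C=p\,b_C+p\,a_Cb_C/8$ and $a_C\le\min(1,b_C)$,

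$$\Delta\le p\sum_Cb_C+\frac\sigma8,\qquad\Delta^2\le\Big(\frac98\,p\sum_Cb_C\Big)^2\le\frac{81}{64}\,pN\sigma.$$

Let $J$ be the sum of $b_C$ over the blocks removed from $Y_{n-1}$ at step $n$, so that $X_n-X_{n-1}=\Delta-J$. Each block is removed with probability at least $p$. Hence

$$\mathbb E(\Delta-J)\le\sigma/8,\qquad\mathbb EJ^2\ge\sigma.$$

Nothing is removed unless the block of $s$ is selected, which has probability $2/N$. Using $(J-\Delta)_+^2\ge J^2/2-\Delta^2$ on that event, we obtain

$$\mathbb E(J-\Delta)_+^2\ge\frac\sigma2-\frac2N\Delta^2\ge\Big(\frac12-\frac{81}{32}\,p\Big)\sigma\ge\frac\sigma4.$$

For $0\le x<1$ and any $\delta$,

$$\psi(x+\delta)\le\psi(x)+2(1-x)\delta-(-\delta)_+^2.$$

Therefore $\mathbb E\psi(X_n)\le\psi(X_{n-1})+\sigma/4-\sigma/4$, which is the supermartingale property.

It follows that $\Pr(\tau<\infty)\le\mathbb E\psi(X_m)$, and this tends to $0$ as $Z\to\infty$. On the event $\tau=\infty$, the required bound holds for every $n$. ∎

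All our lower bounds use a single MDP, which is compact and has continuous data.

**Definition 14.** The *Cantor example* has the middle-third Cantor set as its state space. Let $L,L'$ be its two halves, and let $P,Q$ be the Cantor measure conditioned on them. There are two actions, with rewards $1_L(s)$ and $s$. Both have transition measure $P$ on $L$ and $Q$ on $L'$.

Given deterministic nondecreasing integers $N_n\ge6$, obtain $\Pi_{n-1}$ by bisecting cylinders in breadth-first order until there are $N_n$ blocks. Start the algorithm from $d_0=0$.

Here $d^*=H$ on $L\times L'$, and $d^*(s,t)=|s-t|$ within each half, so no finite partition represents $d^*$. Each block of $\Pi_{n-1}$ lies in one half. It has diameter at most $2/N_n$, and its $P$- or $Q$-measure is at most $4/N_n$. The partitions resolve the MDP whenever $N_n\to\infty$.

For $m<n$, put

$$E_{m,n}=(L\times L')\setminus K_{m,n},\qquad w_{m,n}=\max_{\pi\in\Lambda(P,Q)}\pi(E_{m,n}),\qquad D_n=H-\mathcal T(d_n,P,Q).$$

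**Lemma 15 (Lower bound).** In the Cantor example, the following hold for any representatives.

(a) The sequence $D_n$ is positive and nonincreasing, $d^*-d_n\ge\gamma D_n$ on $L\times L'$, and $D_n\ge\gamma\,w_{m,n}D_m$.

(b) Under random selection, $\mathbb E(1-w_{m,n})\le2\sqrt{v_{m,n}}$, where
$$v_{m,n}=4q_m\sum_{m<i\le n}\frac{p_i}{N_iq_i}.$$

*Proof.* (a) On $L\times L'$, an update at step $n$ writes the value $1+\gamma\mathcal T(d_{n-1},P,Q)=H-\gamma D_{n-1}$. Suppose $d_{n-1}\le H-\gamma D_{n-1}$ there, as holds for $n=1$. Then $d_{n-1}\le d_n\le H-\gamma D_{n-1}$ there. Hence $\gamma D_{n-1}\le D_n\le D_{n-1}$, and so $d_n\le H-\gamma D_n$. As $D_0=H$, the first two claims follow by induction. The third holds because $d_n=d_m\le H-\gamma D_m$ on $E_{m,n}$.

(b) Let $f=(q_m/q_n)1_{E_{m,n}}$. It has expectation $1$ at every point of $L\times L'$.

Consider two points of $L\times L'$. The events that they are updated at step $i$ coincide while the points share a product of blocks of $\Pi_{i-1}$. Afterwards the events are disjoint, and $1-2p_i\le(1-p_i)^2$. Let $k$ be the last step in $(m,n]$ at which the points share such a product, with $k=m$ if there is none. The product of their $f$-values then has expectation at most

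$$\frac{q_m}{q_k}=1+q_m\sum_{m<i\le k}\frac{p_i}{q_i}.\tag{3}$$

Let $f_1(s)=\int f(s,t)\,\mathrm dQ(t)$ and $f_2(t)=\int f(s,t)\,\mathrm dP(s)$. Two independent samples from $P$, or from $Q$, share a block of $\Pi_{i-1}$ with probability at most $4/N_i$. Integrating (3) shows that $f_1(s)$ and $f_2(t)$ have mean $1$ and variance at most $v_{m,n}$.

The measure with density $f/\max(1,f_1,f_2)$ with respect to $P\otimes Q$ has marginals at most $P$ and $Q$. It can therefore be completed to a coupling. It is carried by $E_{m,n}$, and its mass is at least

$$\int f_1\,\mathrm dP-\int(f_1-1)_+\,\mathrm dP-\int(f_2-1)_+\,\mathrm dQ\ \ge\ 1-\|f_1-1\|_{L^1(P)}-\|f_2-1\|_{L^1(Q)}.$$

Taking expectations proves (b). ∎

**Theorem 16.** Run the partition algorithm with random selection.

(a) Fix any MDP, any refinement rule and any probability measure $\nu$ on $S$. Almost surely, if the partitions resolve the MDP and (2) holds, then there is a Borel set $G$ with $\nu(G)=1$ such that $d_n\to d^*$ pointwise on $G\times G$. In particular, under these conditions $d_n(s,t)\to d^*(s,t)$ almost surely for each fixed pair $(s,t)$.

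(b) Let $N_n\ge6$ be any nondecreasing integer sequence for which (2) fails. In the Cantor example the partitions resolve the MDP, but almost surely $d_n(s,t)$ fails to converge to $d^*(s,t)$ at every $(s,t)\in L\times L'$.

*Proof.* (a) Let $\mu$ be the occupation measure of $\nu$. Let $G_1$ be the set of states $s$ for which the conclusion of lemma 13 holds for every $m$. This property is jointly measurable in $s$ and the draws, since each step involves finitely many histories and blocks. By Fubini's theorem, $\mu(G_1)=1$ almost surely.

Let $V=\lim_nV_n$ and $G_2=\{V=\infty\}$. We claim that (2) implies $\mu(G_2)=1$. Otherwise some set $B=\{V\le Z\}$ has positive measure, and the Cauchy–Schwarz inequality gives

$$Z\ge\int_BV\,\mathrm d\mu\ge\sum_n\frac{p_n}{q_n}\sum_{C\in\Pi_{n-1}}\mu(C\cap B)^2\ge\mu(B)^2\sum_n\frac{p_n}{N_nq_n}=\infty,$$

a contradiction.

Let $s\in G_1$ and $t\in G_2$. If $(s,t)$ were never updated after step $m$, then $t$ would lie in every $Y_{m,n}(s)$, forcing $V(t)<\infty$. So every pair of states in $G_1\cap G_2$ is updated infinitely often. Lemma 4 gives an absorbing set $G\subseteq G_1\cap G_2$ with $\nu(G)=1$, and theorem 11 applies to it. For a fixed pair, take $\nu=(\delta_s+\delta_t)/2$.

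(b) If the series converges, then $N_n\to\infty$, so the partitions resolve the MDP. Also $v_{m,\infty}\to0$ as $m\to\infty$. For fixed $m$, the numbers $w_{m,n}$ decrease to a limit $w_m$, and lemma 15(b) gives

$$\Pr(w_m=0)\le\mathbb E(1-w_m)\le2\sqrt{v_{m,\infty}}.$$

Thus almost surely $w_m>0$ for some $m$. By lemma 15(a), $d^*-d_n\ge\gamma^2w_mD_m>0$ on $L\times L'$ for every $n>m$. ∎

**Corollary 17.** Condition (2) holds whenever $N_n\le2\sqrt n+O(1)$. For $N_n=c\sqrt n+O(1)$, it holds if and only if $c\le2$. For $c>\sqrt2$, the random schedule in the Cantor example is almost surely not fair.

*Proof.* If $N_n=c\sqrt n+O(1)$, then $p_n=\beta/n+O(n^{-3/2})$ with $\beta=2/c^2$, so $q_n=\Theta(n^{-\beta})$. The terms of (2) have order $n^{\beta-3/2}$, and the series diverges exactly when $c\le2$. Decreasing the numbers $N_i$ increases every term $1/(N_n^3q_n)$, which gives the first claim.

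For the last claim, integrate (3) over two independent samples from $P\otimes Q$. The total mass $\int f\,\mathrm d(P\otimes Q)$ has mean $1$ and variance at most

$$16\,q_m\sum_{i>m}\frac{p_i}{N_i^2q_i}.$$

For $c>\sqrt2$ this tends to $0$ as $m\to\infty$. By Chebyshev's inequality it bounds $\Pr(E_{m,n}=\emptyset)$, uniformly in $n$. The sets $E_{m,n}$ are compact and decrease in $n$. So, with probability tending to $1$ as $m\to\infty$, some pair is never updated after step $m$. ∎

For $\sqrt2<c\le2$, the Cantor example therefore converges almost surely at each fixed pair, although the fairness hypothesis almost surely fails. Below the critical value we can also identify the rate.

**Theorem 18.** Use random selection with deterministic sizes $N_n=c\sqrt n+O(1)$, where $0<c<2$. The blocks to be split may still be chosen adaptively. Suppose that, for some $\alpha>0$, we have $\rho_{\Pi_n}=O(n^{-\alpha})$ uniformly within the blocks of $\Pi_n$. Then, for each fixed pair $(s,t)$, almost surely

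$$|d_n(s,t)-d^*(s,t)|\le(\log n)^{-\theta+o(1)},\qquad\theta=\frac{\log(1/\gamma)}{\log\big(4/(4-c^2)\big)}.$$

The Cantor example satisfies these hypotheses, and its error on $L\times L'$ is almost surely at least $(\log n)^{-\theta-o(1)}$.

*Proof.* Let $\beta=2/c^2$ and $r_0=\beta/(\beta-1/2)=4/(4-c^2)$. For $r>1$, consider the times $n_i=\lceil\exp(r^i)\rceil$.

*Upper bound.* Take $r>r_0$, and let $\mu$ be the occupation measure of $(\delta_s+\delta_t)/2$. It gives mass at least $1/4$ to each of $s$ and $t$. For $m<n$ and $\delta>0$, put

$$B=\{x:\mu(Y_{m,n}(x))<\delta\le\mu(\Pi_n(x))\}.$$

Each $Y_{m,n}(x)$ is a union of blocks of $\Pi_n$, so $B\times B\subseteq K_{m,n}$. Every pair is updated at step $i$ with conditional probability at least $p_i$, so $\mathbb E\mu(Y_{m,n}(x))\le q_n/q_m$. Hence, for the best choice of $\delta$,

$$\mathbb E\mu(B^c)\le\frac{q_n}{q_m\delta}+N_{n+1}\delta=2\sqrt{N_{n+1}q_n/q_m}.$$

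Let $B_i$ be this set for $m=n_{i-1}$ and $n=n_i$. Since $r(\beta-1/2)>\beta$, the last bound is $O(\exp(-2br^i))$ for some $b>0$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\mu(B_i^c)\le\exp(-br^i)$ for all large $i$. We work on this event.

For large $k$, put $j=\lceil\sqrt k\rceil$ and $\varepsilon=\gamma^k$. Define $G_j=S$ and

$$G_i=\{x\in B_i:P_{xa}(G_{i-1})\ge1-\varepsilon\text{ for all }a\},\qquad j<i\le k.$$

Since $\mu\bar P\le2\mu$, we have $\mu(G_i^c)\le\mu(B_i^c)+(2|A|/\varepsilon)\,\mu(G_{i-1}^c)$. Consequently

$$\mu(G_k^c)\le k\,(2|A|\gamma^{-k})^k\exp(-br^j)\longrightarrow0,$$

so $s,t\in G_k$ for all large $k$.

Let $e_i$ be the supremum of $g_{n_i}$ on $G_i\times G_i$. Every pair in this square is updated during $(n_{i-1},n_i]$. Inequality (1) with $m=n_{i-1}$, together with both parts of lemma 2, gives

$$e_i\le\gamma e_{i-1}+2\varepsilon H+O(Hn_j^{-\alpha}).$$

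Since $n_j^{-\alpha}=o(\gamma^k)$, it follows that

$$g_{n_k}(s,t)\le\gamma^{k-j}H+O(H^2\gamma^k)=\gamma^{k-o(k)}.$$

For $n_k\le n<n_{k+1}$, we have $k=\log\log n/\log r+O(1)$, and $|d_n-d^*|\le g_{n_k}$ by lemma 10. Letting $r$ decrease to $r_0$ along a sequence proves the upper bound.

*Lower bound.* In the Cantor example, the transition measures and the first reward are constant on blocks, and block diameters are $O(n^{-1/2})$. So the hypotheses hold.

Take $1<r<r_0$. For some $b>0$,

$$v_{n_{i-1},n_i}=O\big(n_{i-1}^{-\beta}\,n_i^{\beta-1/2}\big)=O(\exp(-br^i)).$$

By lemma 15(b), $\sum_i(1-w_{n_{i-1},n_i})$ has finite expectation. Hence $w_{n_{i-1},n_i}\to1$ almost surely. Lemma 15(a) then gives $D_{n_k}\ge\gamma^{k+o(k)}$, and also $d^*-d_n\ge\gamma D_{n_k}$ on $L\times L'$ for all $n\le n_k$. Letting $r$ increase to $r_0$ along a sequence completes the proof. ∎
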